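# Two-Sided Efficiency Certificates for Black-Box Rare-Event Simulation: The Optimal Cost under Orthogonal Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety evaluation often asks for a tiny failure probability $\mu$ when failure can be observed only by running a simulator. For orthogonally monotone failure sets in $\mathbb R^d$ with Gaussian input, the Deep-PrAE method of Arief et al. (2021a) is certified against under-estimation, but its over-estimation is not controlled relative to $\mu$. We give an unbiased estimator with a two-sided relative-error guarantee for every such set. It needs no prior knowledge of $\mu$, and at fixed accuracy and confidence it makes $O((L/\log L)^{d-1})$ simulator calls, where $L=\log(1/\mu)$. For every nondegenerate Gaussian input, we prove that its cost is minimax optimal up to a constant factor, jointly in rarity, accuracy and confidence. For independent Gaussian inputs we also identify the leading constant of the minimax cost at high confidence: it is the covering density of the $(d-1)$-dimensional simplex.

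## 1 Introduction

A safety assessment can go wrong in two directions. An estimate that is too low approves a dangerous system, and one that is too high rejects a safe system or misranks two designs. When failures are rare, naive Monte Carlo needs on the order of $1/\mu$ runs to exclude both errors. Importance sampling (IS) can reduce this to a polynomial in $\log(1/\mu)$, but its guarantees rely on knowing where the most likely failures are. A black-box simulator does not supply that information.

Arief et al. (2021a) address this for failure sets that are orthogonally monotone, meaning that a more extreme input cannot turn a failure into a success. Their method, Deep-PrAE, learns a superset of the failure set and applies IS to it. Their main theorem (Theorem 3) gives a *relaxed* efficiency certificate: with high probability the output is not much smaller than $\mu$. A companion estimator is not much larger than $\mu$. Neither guarantee bounds the ratio of the two outputs.

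We show that monotonicity already suffices for the full, two-sided certificate, and we determine what it costs. Our approach has three parts.

**Refinement by probability.** We partition the input space into dyadic cells and always split the most probable cell whose status is unknown. The main estimate bounds the number of such cells in terms of $\log(1/\mu)$, with no regularity assumption on the failure boundary.

**A certified stopping rule.** Refinement ends when one sample from each remaining cell provably gives the requested relative accuracy. The rule uses only observed quantities.

**Matching lower bounds.** We show that no adaptive randomized method improves the worst-case number of calls by more than a constant factor. This applies to neural surrogates, cross-entropy and splitting alike.

To our knowledge, this is the first two-sided certificate valid for all monotone sets, and the first determination of its cost.

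## 2 Statistical Limits of Existing Certificates

**Setting.** Fix $d\ge2$ and put $m=d-1$. The input $X\in\mathbb R^d$ has a known law $P$, and the target is $\mu=P(S)>0$ for an unknown Borel set $S$. A *call* at a chosen point $x$ returns $I(x\in S)$, and cost means the number of calls. We write $|x|$ for the maximum norm and $\mathbf 1$ for the all-ones vector. Vector inequalities are coordinatewise. Constants $c,C>0$, including those implied by $O$ and $\asymp$, depend only on $d$ and $P$ unless other parameters are said to be fixed.

**Definition 1.** A set $S\subset\mathbb R^d$ is *monotone* if $x\in S$ and $x'\ge x$ imply $x'\in S$.

The orthogonally monotone sets of Arief et al. (2021a) are the monotone subsets of $\mathbb R^d_+$.

**Definition 2.** An estimator $\hat\mu$ is *$(\epsilon,\delta)$-accurate* on $S$ if
$$\Pr(|\hat\mu-\mu|>\epsilon\mu)\le\delta. \tag{1}$$
The *minimax cost* $n^*(L,\epsilon,\delta)$ is the infimum of all $n$ for which some adaptive randomized procedure satisfies (1), with at most $n$ calls in expectation, on every monotone $S$ with $\mu\ge e^{-L}$. The procedure may know $L$.

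**What the Relaxed Certificate Leaves Open.** An *efficiency certificate*, in the terminology of Arief et al., is (1) at a cost polynomial in $\log(1/\mu)$. Their main theorem proves the one-sided statement $\Pr(\hat\mu<(1-\epsilon)\mu)\le\delta$, under conditions on the dominating points of the learned set. This statement alone says nothing about tightness, since the constant $1$ also satisfies it. Their conservativeness theorems control the excess of the learned set in absolute terms, through a quantity of order $(\log n_1/n_1)^{1/d}$ for $n_1$ training samples. Making that quantity comparable to $\mu$ takes a power of $1/\mu$ samples. The journal version (Arief et al., 2021b) treats more general light-tailed inputs and retains the relaxed certificate.

**The Role of the Input Law.** Light tails alone do not permit a two-sided certificate.

**Proposition 1.** *Let $X$ be uniform on $\{x\ge0:\sum_ix_i\le1\}$ and fix $\epsilon,\delta\in(0,1/10]$. Then $n^*(L,\epsilon,\delta)\ge c\,e^{L(d-1)/d}$ for all large $L$.*

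We therefore use the following condition.

**Assumption 1.** $X$ has density $p=e^{-V}$ with $V\in C^1(\mathbb R^d)$, and for some $\alpha,A\ge1$,
$$V(x)\ge|x|^\alpha/A-A,\qquad\|\nabla V(x)\|_1\le A(1+|x|)^{\alpha-1}.$$

It holds for all nondegenerate Gaussians and their finite mixtures. A monotone change of variables extends our upper bound to arbitrary independent inputs and to Gaussian copulas with arbitrary marginals (Appendix A).

**Other Existing Methods.** Inner and outer bounds for monotone simulators appear in de Rocquigny (2009). Bousquet (2012) samples between these bounds and analyzes the asymptotic variance, and Huang et al. (2017) use them to build IS distributions. Bai et al. (2025) show that $\Theta(v^{-(d-1)})$ adaptive calls are necessary and sufficient to reduce the undetermined volume in the unit cube to $v$. Bernard et al. (2021) obtain the same rate for Lipschitz simulators, using a dyadic tree with three labels like ours. Both rates concern absolute error, and taking $v=\epsilon\mu$ gives $(\epsilon\mu)^{-(d-1)}$ calls.

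Several features of our rate have precedents in numerical integration. At fixed rarity, its exponents in $\epsilon$ are those for integrating monotone functions of $d-1$ variables (Papageorgiou, 1993). The way confidence enters parallels Kunsch and Rudolf (2019). The closest analogue is Holzmüller and Bach (2025), who estimate the log-partition function of a smooth function on a cube from exact function values. They find a similar transition between an optimization regime and a quadrature regime, and the exponential factor in our error bound (3) has a counterpart there. Our problem has binary observations, an unbounded domain and an unknown scale $\mu$, and our bounds match throughout the transition.

## 3 The Refine-and-Sample Framework

**Cells.** For $k\ge0$ let $E_k=\mathbb R^d\setminus[-2^k,2^k)^d$. The initial partition consists of $E_0$ and the $2^d$ unit cubes of $[-1,1)^d$. Splitting a cube produces its $2^d$ half-size subcubes. Splitting $E_k$ produces $E_{k+1}$ and $4^d-2^d$ cubes of side $2^k$. A *cell* is any set that can arise in this way, and a *leaf* is a cell of the current partition.

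A cube $a+[0,s)^d$ is *positive* if $a\in S$, *negative* if $a+s\mathbf 1\notin S$, and *undecided* otherwise. Positive cubes lie in $S$ and negative cubes miss it. Each $E_k$ counts as undecided.

> **Algorithm 1.** Input: $\epsilon\in(0,1/10]$ and $\delta\in[0,1/10]$.
>
> **Stage 1 (Refinement).** Start from the initial partition. Whenever a cube is created, call the simulator at its lower and upper corners.
>
> 1. Let $\mathcal U$ be the set of undecided leaves, and let $J$ be the union of the orthants $z+\mathbb R^d_+$ over all called points $z\in S$. Put
> $$\mathrm{rad}=\min\Big\{\sum_{Q\in\mathcal U}P(Q),\ \Big(\tfrac12\log\tfrac2\delta\sum_{Q\in\mathcal U}P(Q)^2\Big)^{1/2}\Big\}.$$
> 2. If $\mathrm{rad}>\epsilon P(J)$, split the most probable leaf in $\mathcal U$, breaking ties by a fixed rule, and return to step 1.
>
> **Stage 2 (Sampling).** Independently for each $Q\in\mathcal U$, draw $X_Q\sim P(\cdot\mid Q)$. Output
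> $$\hat\mu=\sum_{\text{positive leaves }Q}P(Q)+\sum_{Q\in\mathcal U}P(Q)\,I(X_Q\in S).$$

Splitting the heaviest cells is a classical device (Birman and Solomyak, 1967), as is drawing one sample per cell (Haber, 1966).

To state the cost, write $\ell=\log(1/\delta)$ and define
$$T=\frac{\epsilon^2L^{d-1}}{\ell},\qquad\rho_*=\max\big\{\epsilon,\ \log(1+T^{1/(d+1)})\big\},\qquad N(L,\epsilon,\delta)=\Big(\frac L{\rho_*}\Big)^{d-1}. \tag{2}$$
When $\delta=0$ we take $\ell=\infty$ and $T=0$.

**Theorem 1 (Two-sided efficiency certificate).** *Suppose Assumption 1 holds and $S$ is monotone with $\mu>0$. Then Algorithm 1 is unbiased and $(\epsilon,\delta)$-accurate. For every $L\ge1$ with $\mu\ge e^{-L}$, it makes at most $C\,N(L,\epsilon,\delta)$ calls on every run.*

The algorithm is not given $L$. Formula (2) interpolates between the following regimes.

| Regime | Order of $N$ |
|---|---|
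| $\epsilon,\delta>0$ fixed, $L\to\infty$ | $(L/\log L)^{d-1}$ |
| $\epsilon^2L^{d-1}\le\ell\le(L/\epsilon)^{d-1}$ | $(L^2\ell/\epsilon^2)^{(d-1)/(d+1)}$ |
| $\ell\ge(L/\epsilon)^{d-1}$, including $\delta=0$ | $(L/\epsilon)^{d-1}$ |

The idea of the proof is that after order $n=(L/\rho)^{d-1}$ splits,
$$\mathrm{rad}\le C\,P(J)\,(e^\rho-1)\min\{1,\sqrt{\ell/n}\}. \tag{3}$$
Because sampling gains a factor $\sqrt n$, the undecided region may be more probable than $S$ by a power of $L$. This allows $\rho$ of order $\log L$ in the first regime.

With $\delta=0$, the stopping rule also gives tight one-sided approximations of the set.

**Corollary 1 (Tight inner and outer sets).** *Under the conditions of Theorem 1, $C(L/\epsilon)^{d-1}$ deterministic calls produce sets $\underline S\subset S\subset\overline S$ with $P(\overline S\setminus\underline S)\le\epsilon\mu$.*

**Optimality.** The cost in Theorem 1 cannot be improved in any of these regimes, or between them.

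**Theorem 2 (Minimax cost).** *Let $X\sim\mathcal N(\lambda,\Sigma)$ with $\Sigma$ positive definite. There is $L_0=L_0(\lambda,\Sigma)$ such that, for all $L\ge L_0$, $\epsilon\in(0,1/10]$ and $\delta\in[0,1/10]$,*
$$c\,N(L,\epsilon,\delta)\le n^*(L,\epsilon,\delta)\le C\,N(L,\epsilon,\delta).$$
*The lower bound holds even if $S$ is known to lie in $\mathbb R^d_+$.*

In particular, the constant number of labelled samples that suffices for the relaxed certificate cannot yield a two-sided one, whatever classifier is used.

**The Leading Constant.** Let $\theta_m$ be the translative covering density of the $m$-dimensional simplex, that is, the infimum of the densities of periodic coverings of $\mathbb R^m$ by its translates. Clearly $\theta_1=1$, and $\theta_2=3/2$ (Januszewski, 2010).

**Theorem 3 (Sharp constant).** *Let $X\sim\mathcal N(\lambda,\Sigma)$ with $\Sigma$ diagonal and positive definite. Fix $\epsilon,\delta\in(0,1/10]$ and put $n_L=\big(L/((d-1)\log L)\big)^{d-1}$. Then*
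$$\theta_{d-1}-C_d\,\delta^{1/d}\le\liminf_{L\to\infty}\frac{n^*(L,\epsilon,\delta)}{n_L}\le\limsup_{L\to\infty}\frac{n^*(L,\epsilon,\delta)}{n_L}\le\theta_{d-1}.$$

As $L\to\infty$ and then $\delta\to0$, the minimax cost is therefore asymptotic to $L/\log L$ in two dimensions and to $\frac38(L/\log L)^2$ in three. The accuracy $\epsilon$ does not affect this leading term, because almost all calls are spent excluding a hidden failure mode. The upper bound here uses a separate procedure, given in Appendix B.3.

## 4 Discussion and Future Work

Under the monotonicity and Gaussian assumptions of Deep-PrAE, the relaxed certificate can be replaced by the full one, at the optimal order of simulator calls.

The results have limits. They are worst-case statements in fixed dimension, the constant in Theorem 1 can grow quickly with $d$, and we report no experiments. Since Theorem 2 shows that the exponent $d-1$ is unavoidable, practical guarantees in high dimension will need structure beyond monotonicity. Our cost also treats computations with the known input law as free.

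Two questions remain open: the leading constant for correlated Gaussians, and its exact value at fixed $\delta$.

# Appendices

## A Further Details for Sections 2 and 3

**Input laws.** A nondegenerate Gaussian satisfies Assumption 1 with $\alpha=2$. So does a finite mixture of them: its potential $V$ is at least the smallest component potential, and $\nabla V$ is a convex combination of the component gradients.

If $X=g(Z)$, where $g$ is a known nondecreasing map and $Z$ satisfies Assumption 1, then $g^{-1}(S)$ is monotone and Theorem 1 applies to it. Taking $Z$ Gaussian and $g$ a coordinatewise quantile transform covers the independent and copula models of Section 2, including heavy-tailed and discrete marginals.

**Computation.** Besides calls, Algorithm 1 needs probabilities of boxes and samples conditioned on cells. After $n$ calls, $P(J)$ is a sum of at most $n^d$ box probabilities. For fixed $d$, the number of these operations is therefore polynomial in the number of calls.

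## B Proofs

Since $T\le L^m$, we always have $\epsilon\le\rho_*\le1+\log L\le L$.

### B.1 Proofs for the Two-Sided Certificate

Assumption 1 implies
$$\mathbb E\,e^{|X|^\alpha/(2A)}\le C,\qquad V(x)\le C(1+|x|)^\alpha. \tag{4}$$

**Lemma 1.** *Let $S$ be monotone with $\mu=P(S)\ge e^{-L}$, where $L\ge1$. There is $C_1\ge1$ such that, with $K=C_1L^{1-1/\alpha}$,*
$$P(S-s\mathbf 1)-P(S+s\mathbf 1)\le2\mu(e^{Ks}-1)\qquad(s\ge0).$$

*Proof.* If $P(B)\ge e^{-L}$, Jensen's inequality and (4) give $\mathbb E[|X|^\alpha\mid X\in B]\le2A\log(C/P(B))\le CL$. The gradient bound and a second use of Jensen's inequality give
$$\int_B\|\nabla V\|_1\,p\le K\,P(B). \tag{5}$$
In particular $\nabla p$ is integrable. By Fubini's theorem, $F(s)=P(S-s\mathbf 1)=\int_Sp(x-s\mathbf 1)\,dx$ is absolutely continuous, and $F'(s)=\int_{S-s\mathbf 1}(\mathbf 1\cdot\nabla V)\,p$ almost everywhere.

For $s\ge0$ we have $S-s\mathbf 1\supset S$, so (5) gives $F'\le KF$ and hence $F(s)\le\mu e^{Ks}$. For $s\le0$ we have $S-s\mathbf 1\subset S$, so (5) with $B=S$ gives $F'\le K\mu$. Thus $F(s)-F(-s)\le\mu(e^{Ks}-1+Ks)$ for $s\ge0$, which implies the claim. ∎

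**Lemma 2 (Few heavy cells).** *In the setting of Lemma 1, let $0<\rho\le L$, $n=(L/\rho)^m$ and $\tau=\mu(e^\rho-1)/n$. Among all cells of all sizes, at most $C_2(n+\log L)$ are undecided and have probability greater than $\tau$.*

*Proof.* Call such cells heavy, and put $s_0=\rho/K$. Cubes of a given side $s$ are disjoint and have corners in $s\mathbb Z^d$, and $s$ is a power of two.

*Cubes with $s\le s_0$.* If $x$ lies in an undecided cube of side $s$, then $x+s\mathbf 1\in S$ and $x-s\mathbf 1\notin S$. All these cubes therefore lie in $(S-s\mathbf 1)\setminus(S+s\mathbf 1)$. By Lemma 1 and convexity, the number of heavy ones is at most
$$2n\,\frac{e^{\rho s/s_0}-1}{e^\rho-1}\le2n\,\frac s{s_0}.$$
Summing over $s\le s_0$ gives at most $4n$.

*Cubes with $s=us_0$, $u>1$.* We have $\tau\ge e^{-L}\rho^dL^{-m}$ and $s\le u\rho$. A heavy cube thus contains a point $x$ with $p(x)>\tau/s^d\ge e^{-L}L^{-m}u^{-d}$. Then $V(x)\le dL(1+\log u)$, so
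$$|x|\le r:=CL^{1/\alpha}(1+\log u),$$
where we take $C\ge1$. By construction, a cube's side is at most $\max(1,|x|)$ for each of its points $x$. Hence $s\le r$, and the lower corner $a$ satisfies $|a|\le2r$.

Two undecided cubes of side $s$ cannot have lower corners $a$ and $a+js\mathbf 1$ with $j\ge1$, because $a+s\mathbf 1\in S$ would make the second cube positive. An undecided cube of side $s$ is therefore determined by $(a_i-a_d)_{i\le m}$. The number of heavy ones is at most
$$(8r/s+1)^m\le(9r/s)^m\le Cn\Big(\frac{1+\log u}u\Big)^m.$$
As $u$ runs through a geometric progression of ratio 2, these terms sum to at most $Cn$.

*Exterior cells.* By (4), $P(E_k)\le Ce^{-2^k/(2A)}$. Since $\rho\ge1/n$, we also have $\tau\ge e^{-L}n^{-2}$. A heavy $E_k$ thus has $2^k\le C(L+\log n)$, which leaves at most $C(n+\log L)$ values of $k$. ∎

**Proof of Theorem 1.**

*Accuracy.* Stage 1 is deterministic, and we show below that it ends. The Stage 2 terms are independent, lie in $[0,P(Q)]$ and have means $P(Q\cap S)$. So $\hat\mu$ is unbiased, and $|\hat\mu-\mu|\le\sum_{Q\in\mathcal U}P(Q)$ always. Together with Hoeffding's inequality, this gives $\Pr(|\hat\mu-\mu|>\mathrm{rad})\le\delta$. Since $J\subset S$, the stopping rule gives $\mathrm{rad}\le\epsilon\mu$.

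*The first failure point.* By (4), $P(|X|>CL^{1/\alpha})<e^{-L}$ for a suitable $C$, so $S$ has a point of norm at most $CL^{1/\alpha}$. Let $k_*$ be the least $k\ge0$ with $2^k\mathbf 1\in S$. Then $2^{k_*}\le CL^{1/\alpha}$.

For $k<k_*$, every cube in $[-2^k,2^k)^d$ is negative. The first $k_*$ splits are therefore those of $E_0,\dots,E_{k_*-1}$, after which $2^{k_*}\mathbf 1$ has been called. From then on, (4) gives
$$P(J)\ge P(2^{k_*}\mathbf 1+[0,1]^d)\ge e^{-L'},\qquad L'=C_3L,\quad C_3\ge1.$$

*The stopping time.* Let $\kappa\in(0,1]$ be a constant to be chosen, and put $\rho=\kappa\rho_*$ and $n=(L'/\rho)^m$. Then $n\ge L'/(1+\log L')\ge\max\{1,\frac12\log L'\}$. Hence $t=k_*+\lceil3C_2n\rceil$ is at most $Cn$, with $C$ independent of $\kappa$.

Suppose Stage 1 performs $t$ splits, and consider $J$ at that time. This set is monotone and agrees with $S$ at every called point. Every cell created so far thus has the same label for $J$ as for $S$. Apply Lemma 2 to $J$, with $L'$ in place of $L$ and $\tau=P(J)(e^\rho-1)/n$. It allows at most $3C_2n$ heavy cells.

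The largest probability of an undecided leaf never increases. If it still exceeded $\tau$, that leaf and the $t$ cells already split would all be heavy, a contradiction. So every undecided leaf has probability at most $\tau$. There are at most $4^d(t+1)\le Cn$ leaves, and therefore
$$\mathrm{rad}\le C_4P(J)(e^\rho-1)\min\{1,\sqrt{\ell/n}\},$$
with $C_4\ge1$ independent of $\kappa$.

If $\rho_*=\epsilon$, then $e^\rho-1\le2\kappa\epsilon$. Otherwise $\rho=\kappa\log(1+y)$ with $y=T^{1/(m+2)}$. Then $\rho\le y$ and $e^\rho-1\le\kappa y$, so
$$(e^\rho-1)\sqrt{\ell/n}\le\kappa\sqrt{y^{m+2}\ell/L^m}=\kappa\epsilon.$$
With $\kappa=1/(2C_4)$, Stage 1 thus ends after at most $t$ splits. Each cell created costs at most three calls over both stages, so the total is at most $Cn\le C'N(L,\epsilon,\delta)$. ∎

**Proof of Corollary 1.** Run Stage 1 with $\delta=0$. Let $\underline S$ be the union of the positive leaves, and obtain $\overline S$ by adding the undecided leaves. Then $P(\overline S\setminus\underline S)=\mathrm{rad}\le\epsilon\mu$, and Theorem 1 bounds the cost. ∎

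### B.2 Proofs for the Lower Bounds

We use the method of randomly placed bumps (Bakhvalov, 1959) in the following form.

**Lemma 3.** *Let $S_0,B_1,\dots,B_M$ be disjoint, with $S_0$ and each $S_0\cup B_j$ monotone. Suppose $P(B_j)=w>0$ for all $j$, and $P(S_0)=k_0w$. For $\omega\in\{0,1\}^M$ put $S_\omega=S_0\cup\bigcup_{\omega_j=1}B_j$. Let $\epsilon,\delta\in(0,1/10]$, $q\in(0,1/6]$ and $\beta\in(0,2]$ satisfy*
$$\beta\ge10\epsilon\Big(1+\frac{k_0}{Mq}\Big),\qquad Mq\beta^2\ge54\,\ell. \tag{6}$$
*Then any procedure that is $(\epsilon,\delta)$-accurate on every $S_\omega$ makes at least $\ell/(22q\beta^2)$ expected calls on one of them.*

*Proof.* Each $S_\omega$ is a union of monotone sets, and has probability $w(k_0+\sum_j\omega_j)$. Let the bits be i.i.d. Bernoulli$(q)$ under $\Pr_0$, and i.i.d. Bernoulli$(q')$ under $\Pr_1$, where $q'=q(1+\beta)\le1/2$. Chernoff's bounds give
$$\Pr\nolimits_0\Big(\sum_j\omega_j\ge(1+\tfrac\beta3)Mq\Big)\le e^{-Mq\beta^2/27}\le\delta,$$
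$$\Pr\nolimits_1\Big(\sum_j\omega_j\le(1+\tfrac{2\beta}3)Mq\Big)\le e^{-Mq\beta^2/54}\le\delta.$$
By (6),
$$(1-\epsilon)\big(k_0+(1+\tfrac{2\beta}3)Mq\big)-(1+\epsilon)\big(k_0+(1+\tfrac\beta3)Mq\big)=(\tfrac13-\epsilon)Mq\beta-2\epsilon(k_0+Mq)>0.$$
Thresholding the output therefore tests $\Pr_0$ against $\Pr_1$ with each error probability at most $2\delta$.

Let $\mathrm{KL}$ be the Kullback–Leibler divergence between the laws of the transcript, including the procedure's random seed, under $\Pr_0$ and $\Pr_1$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) says that the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $\mathrm{KL}\ge\log(1/(8\delta))\ge\ell/11$.

Each call reveals at most one new bit, which contributes at most $(q'-q)^2/(q'(1-q'))\le2q\beta^2$ to the divergence. The chain rule gives $\mathrm{KL}\le2q\beta^2\,\mathbb E_0[\text{calls}]$, and the claim follows. ∎

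**Proof of Proposition 1.** Let $k=\lfloor e^{L/d}\rfloor$. There are at least $k^m/m!$ points $a\in k^{-1}\mathbb Z_+^d$ with $\sum_i a_i=1-1/k$. The sets $\{x\ge a:\sum_i x_i<1\}$ are disjoint, and each has probability $k^{-d}\ge e^{-L}$. Let $S_0$ be the union of one of them with $\{x\ge0:\sum_i x_i\ge1\}$, and let the others be $B_1,\dots,B_M$. For large $L$, Lemma 3 applies with $k_0=1$, $\beta=2$ and $q=14\ell/M$, and gives at least $cM$ calls. ∎

**Proof of Theorem 2.** The upper bound is Theorem 1. For the lower bound, translate so that $X$ is centered. The positive quadrant becomes $\{x\ge-\lambda\}$. Put $W(x)=\frac12x^T\Sigma^{-1}x$ and $r=\sqrt{L/2}$, and take $L$ large.

*A positive direction.* The minimizer $v_0$ of $W$ on $\{x\ge\mathbf 1\}$ satisfies $\Sigma^{-1}v_0\ge0$. For small $t>0$, both $v_0+t\Sigma\mathbf 1$ and its image under $\Sigma^{-1}$ are strictly positive. Rescale this vector to a point $v$ with $W(v)=1/2$. On some neighborhood $U$ of $v$ in the surface $\{W=1/2\}$, all coordinates of $x$ and $\Sigma^{-1}x$ are at least some $c_1>0$.

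*The background.* For $0<\rho\le r^2/2$, define the monotone set
$$S_0=\{x\ge-\lambda:\ W(z)\ge r^2/2+\rho\text{ for all }z\ge x\}.$$
Since $2W(X)$ is $\chi^2_d$,
$$P(S_0)\le Cr^{d-2}e^{-r^2/2-\rho}.$$
By convexity of $W$, the set $S_0$ contains $\sqrt2\,rv+\mathbb R^d_+$. Integrating over a unit cube at this corner gives $P(S_0)\ge e^{-r^2-Cr}\ge e^{-L}$.

*The bumps.* The $m$-dimensional patch $rU$ contains $M=\lceil c(r^2/\rho)^m\rceil$ points $a_j$ at mutual distance greater than $\rho/(c_1r)$. For large $L$ they all satisfy $a_j\ge-\lambda$. For $t\ge0$ put $B_j(t)=\{x\ge a_j+t\mathbf 1\}\setminus S_0$.

If $x\in B_j(0)$, some $z\ge x$ has $W(z)<r^2/2+\rho$. Convexity gives $W(z)\ge r^2/2+c_1r\|z-a_j\|_1$. Hence $B_j(0)\subset a_j+[0,\rho/(c_1r)]^d$, and these sets are disjoint.

Write $\bar\rho=\min(\rho,1)$. For a small constant $c$, we have $W<r^2/2+\bar\rho$ on $a_j+[0,c\bar\rho/r]^d$. This cube lies in $B_j(0)$, so
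$$P(B_j(0))\ge w:=c'\bar\rho^{\,d}r^{-d}e^{-r^2/2}.$$
By continuity, choose $t_j\ge0$ so that $B_j=B_j(t_j)$ has probability exactly $w$. These sets have the structure required by Lemma 3, with
$$k_0\le\frac{Cr^{2m}e^{-\rho}}{\bar\rho^{\,d}}\le CM\frac{\rho^me^{-\rho}}{\bar\rho^{\,m+1}}\le\frac{C_0M}D,\qquad D=e^{\rho/2}-1.$$
The constant $C_0\ge1$ does not depend on $\rho$ or $L$.

*The parameters.* Take $\rho=H\rho_*$ with $H=\max\{2(d+1),120C_0\}$. Since $\rho_*\le1+\log L$, there is $L_0$, independent of $\epsilon$ and $\delta$, such that $L\ge L_0$ ensures
$$\rho\le r^2/2,\qquad M\ge81\log10,\qquad M\asymp(L/\rho)^m\asymp N(L,\epsilon,\delta).$$
Set
$$q_0=\min\{1/6,\,C_0/D\},\qquad\beta_0=20\epsilon\max\{1,\,6C_0/D\}.$$
Then $\beta_0\le2$, because $D\ge\rho/2\ge60C_0\epsilon$. Also $k_0/(Mq_0)\le\max\{1,6C_0/D\}$. So the first condition in (6) holds whenever $q\ge q_0$ and $\beta\ge\beta_0$.

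With $y=T^{1/(m+2)}$, the choice of $H$ gives $\rho\ge\min(1,y)$ and $D\ge(1+y)^{m+2}-1\ge\max(y,T)$. Considering $y\ge1$ and $y<1$ separately, we get $\rho^m\min(D,D^2)\ge T$. Consequently
$$Mq_0\beta_0^2\le\frac{CL^m\epsilon^2}{\rho^m\min(D,D^2)}\le C\ell,$$
where the last inequality is trivial if $\ell=\infty$.

Put $\ell'=\min(\ell,M/81)$. At $(q,\beta)=(1/6,2)$ we have $Mq\beta^2=54M/81\ge54\ell'$, and this value also bounds $Mq_0\beta_0^2$. Hence $Mq_0\beta_0^2\le C\ell'$. By increasing $(q,\beta)$ continuously from $(q_0,\beta_0)$ if necessary, we can arrange
$$54\ell'\le Mq\beta^2\le C\ell'.$$
Since $\delta\le e^{-\ell'}\le1/10$, Lemma 3 applies with $e^{-\ell'}$ in place of $\delta$. It gives at least $\ell'/(22q\beta^2)\ge cM$ expected calls. ∎

### B.3 Proofs for the Sharp Constant

A coordinatewise increasing bijection turns the inputs into i.i.d. standard exponentials on $(0,\infty)^d$ and leaves $n^*$ unchanged. We work in these coordinates.

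Write $\sigma(x)=\sum_ix_i$ for the *level* of $x$, and put $\Delta_b=\{x\ge0:\sigma(x)=b\}$. The orthant above $x$ has probability $e^{-\sigma(x)}$. The direction $Y=X/\sigma(X)$ is uniform on $\Delta_1$ and independent of $\sigma(X)$. The tail $\Psi(t)=P(\sigma(X)\ge t)$ equals $e^{-t}\sum_{j=0}^mt^j/j!$ for $t\ge0$. Thus, for all real $t$ and all $s\ge0$,
$$\Psi(t-s)\le e^s\Psi(t),\qquad\Psi(t)\le e^{-t}(1+t^+)^m. \tag{7}$$

If $\sigma(z)=b+\rho$, the points of level $b$ below $z$ form the simplex $z-\Delta_\rho$. Let $G(b,\rho)$ be the least number of points of level at most $b+\rho$ such that every point of $\Delta_b$ lies below one of them. Raising the points to level $b+\rho$ shows that this is a covering number by translates of $-\Delta_\rho$. We have
$$G(b,\rho)\ge(\theta_m-o(1))(b/\rho)^m\qquad\text{as }b/\rho\to\infty. \tag{8}$$
Indeed, a covering of a cube can be repeated periodically, so its simplices have total volume at least $\theta_m$ times that of the cube. All but a fraction $o(1)$ of $\Delta_b$ can be filled with cubes of side $\sqrt{b\rho}$, separated by more than the diameter of $\Delta_\rho$. No simplex meets two of these cubes, which proves (8).

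**Proof of Theorem 3, lower bound.** Put $\rho=m\log L+\log\log L$ and $b=L-\rho$. Let $S_0=\{\sigma\ge L\}$, and let $S_a=S_0\cup\{x\ge a\}$ for $a\in\Delta_b$. Then
$$e^{-L}\le P(S_0)\le e^{-L}(1+L)^m,\qquad P(S_a)\ge e^{-L}L^m\log L.$$
For large $L$, no output is within relative error $\epsilon$ of both probabilities.

Run an $(\epsilon,\delta)$-accurate procedure on $S_0$, and let $\nu$ be its number of calls. Say that a point is *missed* if it lies below no called point of level less than $L$. Let $u$ be the missed fraction of $\Delta_b$. If $a$ is missed, the run on $S_a$ with the same seed is identical, so the output is wrong for $S_0$ or for $S_a$. Averaging over uniform $a$ gives $\mathbb Eu\le2\delta$.

Next we complete the called points to a covering. Fix $\eta\in(0,1/m]$. If $x\in\Delta_{b-\eta\rho}$ is missed, so is all of $x+\Delta_{\eta\rho}\subset\Delta_b$. Take a maximal family of such $x$ for which these simplices are disjoint. It has at most $u(b/(\eta\rho))^m$ members.

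By maximality, every missed $x'\in\Delta_{b-\eta\rho}$ satisfies $x'\le x+\eta\rho\mathbf 1$ for some member $x$. The point $x+\eta\rho\mathbf 1$ has level $b+m\eta\rho\le L$. Hence
$$\nu+u\Big(\frac b{\eta\rho}\Big)^m\ge G\big(b-\eta\rho,(1+\eta)\rho\big).$$
Taking expectations and using (8),
$$\liminf_{L\to\infty}n^*/n_L\ge\theta_m(1+\eta)^{-m}-2\delta\eta^{-m}.$$
The choice $\eta=\delta^{1/d}/m$ proves the claim with $C_d=\theta_m+2m^m$. ∎

**Proof of Theorem 3, upper bound.** Fix $\eta\in(0,1/2)$ and put
$$\rho=(m-\eta)\log L,\qquad q=L^{-\eta/2},\qquad b_{\max}=\lceil L+d\log L\rceil.$$
For large $L$, (7) gives $\Psi(b_{\max})\le e^{-L}\le\mu$. We construct a known set $R\supset S$ with $P(R)\le L^{m-\eta/4}\mu$ and then sample in it. All estimates below are uniform in $S$.

*Step 1: choose a level.* The function $f(t)=P(tY\in S)$ is nondecreasing for $t>0$, so $\mu\ge f(t)\Psi(t)$. To test an integer $t$, call at $\lceil q^{-2}\rceil$ independent copies of $tY$. Declare $t$ high if the fraction of hits is at least $q$, and low otherwise. Declare $0$ low and $b_{\max}$ high without testing.

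Bisection finds a low $b$ with $b+1$ high, using $O(L^\eta\log L)$ calls. By Chernoff's bounds, with probability $1-o(1)$ we have both of the following:

- $f(b)\le2q$, unless $b=0$;
- $f(b+1)\ge q/2$, unless $b+1=b_{\max}$.

On this event $\mu\ge q\Psi(b+1)/2$, and (7) gives
$$\Psi(b-\rho-1)\le2e^2L^{m-\eta/2}\mu. \tag{9}$$
If $b<\rho+1$, the left side equals 1. In that case let $R$ be the whole quadrant and go to Step 4. Otherwise put $b'=b-\rho\ge1$.

*Step 2: call on a covering.* Choose a periodic set $Z\subset\{\sigma=b\}$ whose simplices $z-\Delta_\rho$ cover the hyperplane $\{\sigma=b'\}$ with density at most $\theta_m+\eta$. Shift it by a uniform vector from a period cell, and call at every point of $Z\cap\Delta_b$. Given $b$, the expected number of calls is at most $(\theta_m+\eta)(b/\rho)^m$, and the expected number of hits is at most $f(b)$ times this bound.

Let $k$ be the number of hits. If $k>L^{m-\eta/3}$, stop and output 0. By Markov's inequality this has probability $o(1)$. Otherwise put
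$$U=\Delta_{b'}\cap\bigcup_{z\text{ a hit}}(z-\Delta_\rho),\qquad\text{so that}\quad P(b'Y\in U)\le k(\rho/b')^m.$$
If $x\in S$ and $\sigma(x)\le b'$, then $x'=b'x/\sigma(x)$ belongs to $S$ and lies below some $z\in Z$. That $z$ is in $\Delta_b$ and is a hit, so $x'\in U$.

*Step 3: search below the hits.* As $y$ ranges over $U$, the vector $v=\lfloor y\rfloor+\mathbf 1$ takes at most $k(\rho+2)^d$ values, each of level at most $b'+d$. Call at each $v$. If $v\in S$, bisect the segment $(0,v]$ with $O(\log L)$ calls, to find a point of $S$ whose level is within 1 of the infimum over the points of $S$ on that segment. Let $b_1$ be the lowest level found, with $b_1=\infty$ if there is none. Then $\mu\ge e^{-b_1}$.

For $x$ and $x'$ as in Step 2, take $v=\lfloor x'\rfloor+\mathbf 1$. The point $(\sigma(x)/b')v$ lies above $x$ and has level at most $\sigma(x)+d$. Hence $\sigma(x)\ge b_1-d-1$, and
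$$S\subset R:=\{\sigma\ge b'\}\cup\{x:\ b'x/\sigma(x)\in U,\ \sigma(x)\ge b_1-d-1\}.$$
The second piece is empty if $b_1=\infty$. Otherwise $b_1\le b'+d$, and by independence and (7) its probability is at most
$$k(\rho/b')^m\,e^{d+1-b_1}(b')^m\le e^{d+1}k\rho^m\mu.$$
Together with (9), this gives $P(R)\le L^{m-\eta/4}\mu$ for large $L$.

*Step 4: sample.* Draw $\lceil L^{m-\eta/5}\rceil$ points from $P(\cdot\mid R)$, and output $P(R)$ times the fraction that lie in $S$. When $P(R)\le L^{m-\eta/4}\mu$, Chebyshev's inequality bounds the probability of a relative error above $\epsilon$ by $\epsilon^{-2}L^{-\eta/20}$.

The total failure probability is $o(1)$, so it is below $\delta$ for large $L$. The expected number of calls is at most
$$(\theta_m+\eta)\Big(\frac{b_{\max}}{(m-\eta)\log L}\Big)^m+O(L^{m-\eta/5}).$$
Divide by $n_L$, let $L\to\infty$, and then let $\eta\to0$. ∎
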